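# Do Complete Distance Networks Need to Be Wide?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks on the distance matrix can distinguish all non-congruent clouds of $n$ points in $\mathbb R^3$, and the order-two model 2-F-DisGNN already does so. The best published guarantee for a single continuous network of this kind uses $6n+1$ hidden channels. We show that the hidden dimension need not grow with $n$. We construct two 2-F-DisGNNs that store 113 numbers per pair of nodes and, for almost every choice of parameters, are complete and universal for scalars and vectors. The first has the usual matrix-product form and uses at most 495 matrix products per round. The second is complete after three rounds and can be evaluated in $O(n^2\log^2 n)$ arithmetic operations. Networks this narrow cannot simulate the Weisfeiler-Leman test, so some of their features must collide. We prove that a cloud with enough degrees of freedom to cause many collisions also has many independent ways to be reconstructed.

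## 1 Introduction

A geometric model is *complete* if it gives different outputs to any two non-congruent point clouds. Li et al. [1] introduced $k$-DisGNNs, which apply the $k$-(F)WL update to pairwise distances. Their main theorem (Theorem 6.4) states that 1-round 4-DisGNN and 2-round 3-E/F-DisGNN are complete and universal for scalars and vectors. Using Delle Rose et al. [2], they extend completeness and scalar universality to 3-round 2-E/F-DisGNN (Theorem 6.5).

These results assume injective aggregation, which is expensive for real-valued inputs. Hordan et al. [3, 4] showed that hidden dimension $6n+1$ suffices. The resulting networks store $\Theta(n^3)$ numbers, and the network of [4] performs $\Theta(n)$ matrix products per round. In practice, the hidden dimension is chosen independently of the size of the input. This raises a question: *can a network with bounded hidden dimension and a bounded number of rounds be complete?*

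We answer it affirmatively. We first observe that an exact simulation of 2-FWL needs linear width. We then define two **narrow 2-F-DisGNNs**, a matrix-product version (M) and a harmonic version (H), and prove that both have **all three properties** in the theorem of Li et al. The table compares guarantees for one continuous network that separates all $n$-point clouds.

| Model | Hidden features | Cost of one round |
|---|---|---|
| Li et al. [1] | not quantified | not quantified |
| Hordan, Amir and Dym [4] | $6n+1$ per pair | $6n+1$ matrix products, plus pointwise maps |
| Dym et al. [5] (vector features) | $6n+1$ heads per node | $O(n^3)$ |
| **Version M** | **113 per pair** | **495 matrix products**, plus $O(n^2\log^2n)$ |
| **Version H** | **113 per pair** | $O(n^2\log^2 n)$ |

The pointwise maps in [4, 5] are shallow networks. Ours are polynomials whose degrees grow with $n$, and our bounds include the cost of evaluating them.

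## 2 Related Work

**Complete distance models.** Message passing between nodes with distances as edge features is incomplete [1, 6]. Delle Rose et al. [2] proved that three rounds of $(d-1)$-FWL are complete in $\mathbb R^d$. Their barycenter identity and planar reflection argument appear below as Equation (1) and Lemma A.7. Marking a node and reconstructing the cloud around the axis through it is the idea behind GeoNGNN [7]. These works assume injective aggregation. Equivariant universality at order two, with linear width and a different readout, is proved in [4].

**Feature dimension.** Dym and Gortler [8] and Amir et al. [9] showed that $2D+1$ generic members of a suitable separating family separate a $D$-dimensional domain. This is the origin of the bound $6n+1$ in [3, 4, 5]. One channel suffices for discrete features or a fixed pair of inputs [4, 9, 10], but those results do not cover all point clouds at once. We use the dimension-counting principle of [8, 9] to bound the number of collisions, and then show that this many collisions are harmless.

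## 3 Preliminaries

As in the formal theorem of [1], a geometric graph is a cloud $X=(x_1,\dots,x_n)\in\mathbb R^{3\times n}$ with identical node features. Points may coincide. Two clouds are *congruent* if they differ by a permutation and an element of $E(3)$. We always translate so that $\sum_i x_i=0$.

Put $D_{ij}=\|x_i-x_j\|^2$, $G_{ij}=\langle x_i,x_j\rangle$, $r_i=\sum_jD_{ij}$ and $\Gamma=\sum_j\|x_j\|^2$. Expanding the squares gives

$$\Gamma=\frac1{2n}\sum_k r_k,\qquad G_{ii}=\frac{r_i-\Gamma}{n},\qquad G_{ij}=\frac{G_{ii}+G_{jj}-D_{ij}}2. \tag{1}$$

**2-F-DisGNN.** This model keeps a representation $h^t_{ji}\in\mathbb R^K$ for each ordered pair, where $K$ is the *hidden dimension*. It initializes $h^0_{ji}$ from the distance and updates by

$$h^{t+1}_{ji}=f^t\Big(h^t_{ji},\ \{\!\!\{(h^t_{ki},h^t_{jk})\mid k\in[n]\}\!\!\}\Big).$$

Following Maron et al. [11], a round has *matrix-product form* if

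$$h^{t+1}_{ji}=f_3\Big(h^t_{ji},\ \sum_k f_1(h^t_{jk})\odot f_2(h^t_{ki})\Big).$$

Each coordinate of the sum is one product of $n\times n$ matrices.

## 4 Revisiting the Width of Complete Models

Two parts of the usual construction require linear dimension.

**Proposition 4.1.** *Let $n\ge3$. A continuous first round that determines the multiset $\{\!\!\{(D_{ki},D_{jk})\mid k\in[n]\}\!\!\}$ needs $K\ge2n-4$. A continuous complete model needs at least $3n-6$ output coordinates.*

*Proof.* Fix $x_i\ne x_j$ and let the other points vary in disjoint small discs of an open half-plane bounded by the line $x_ix_j$. Different positions give different multisets. For the second claim, take a cloud with distinct pairwise distances and non-collinear first three points, and use those points to fix the coordinate system. Its small perturbations form a $(3n-6)$-dimensional family of pairwise non-congruent clouds. Both claims follow from invariance of domain. ∎

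Thus the pooled output must have dimension $\Omega(n)$, and a network with constant $K$ must confuse some pairs that 2-FWL separates.

## 5 Narrow 2-F-DisGNNs

We call $i$ the *anchor* of the pair $(j,i)$. Each anchor computes a scalar *tag*, and the tag generates the weights used for all pairs with that anchor. Anchors with different tags therefore use independent weights in the same channel. The construction resembles the continuous filters of SchNet [12], with the tag in place of a distance.

The network has $T$ rounds and 55 heads. Put $L=n^2$. The parameters of a head are the coefficients of a polynomial $\psi$ of degree less than $n^2$ and of *filter* polynomials

$$\alpha,\quad \eta,\quad \beta_t,\gamma_t,\lambda_t\quad(1\le t<T)$$

of degree less than $n$. Version M also has eight polynomials $\chi_1,\dots,\chi_8$ of degree less than $n^2$, shared by all heads. We write $\theta$ for the vector of all coefficients and omit the head index.

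**Initialization Block.** The pair $(j,i)$ stores $D_{ji}$.

**Message Passing Block.** Round 1 computes $r_j$, $r_i$, the tag and a first *color*:

$$g_i=\sum_k\psi(D_{ki}),\qquad c^1_{ji}=r_i+\alpha(g_i)\,r_j+\alpha(g_i)^2D_{ji}. \tag{2}$$

Round $t+1$ computes

$$c^{t+1}_{ji}=c^t_{ji}+\gamma_t(g_i)\sum_k\big(\beta_t(g_i)+c^t_{ki}\big)^L\sum_s\lambda_t(g_i)^s\,\kappa_s(i,j,k). \tag{3}$$

The representation $h^t_{ji}$ consists of $D_{ji},r_j,r_i$ and the two numbers $g_i,c^t_{ji}$ from each head. Hence $K=3+2\cdot55=113$. Both versions have $\kappa_0=1$, and they differ in the remaining kernels.

- **Version M.** Put $\kappa_s=\chi_s(D_{jk})$ for $1\le s\le8$. Then (3) has matrix-product form with $55\cdot9=495$ products. Round 1 has this form with 57 products.
- **Version H.** Identify $x_i^\perp$ isometrically with $\mathbb C$, and let $\zeta_j$ be $\|x_i\|$ times the projection of $x_j$ to this plane. If $x_i=0$, put $\zeta_j=0$. Put $\kappa_s=\operatorname{Re}\big[(\zeta_j\bar\zeta_k)^s\big]$ for $1\le s\le n$.

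Version H also depends only on distances. With $B_{jk}=G_{ii}G_{jk}-G_{ij}G_{ik}$, we have

$$\kappa_1=B_{jk},\qquad \kappa_{s+1}=2B_{jk}\kappa_s-B_{jj}B_{kk}\kappa_{s-1}.$$

By (1), these are polynomials in the inputs of $f^t$.

**Output Block.** Each head contributes $2n$ coordinates to the representation of node $m$, and the graph representation is the sum over nodes:

$$h_m=\Big(\sum_i g_i^{\,l}\,\big(\eta(g_i)+c^T_{mi}\big)^L\Big)_{0\le l<2n},\qquad \Phi(X)=\sum_m h_m\in\mathbb R^{110n}. \tag{4}$$

As in [1], $h_m$ pools the pairs with first index $m$, and $\Phi$ pools all pairs.

## 6 Completeness and Universality of Narrow 2-F-DisGNNs

Put $T_0=3$ for version H and $T_0=5$ for version M.

**Theorem 6.1.** *Let $n\ge2$, and let the coordinates of $\theta$ be algebraically independent over $\mathbb Q$, as they are for Lebesgue-almost every $\theta$. Both versions have the following properties.*

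1. **(Completeness)** *If $T\ge T_0$, then for all $X,Y\in\mathbb R^{3\times n}$, we have $\Phi(X)=\Phi(Y)$ if and only if $X$ and $Y$ are congruent. If $T\ge T_0+1$, then $h_m(X)=h_{m'}(Y)$ if and only if some congruence takes $X$ to $Y$ and node $m$ to node $m'$.*
2. **(Universality for scalars)** *If $T\ge T_0$, the functions $\mathrm{MLP}(\Phi(X))$ approximate every continuous $E(3)$- and permutation-invariant function $\mathbb R^{3\times n}\to\mathbb R$, uniformly on compact sets.*
3. **(Universality for vectors)** *If $T\ge T_0+1$, the functions $\sum_m\mathrm{MLP}(h_m)\,x_m$ approximate every continuous $O(3)$-equivariant, translation- and permutation-invariant function $\mathbb R^{3\times n}\to\mathbb R^3$, uniformly on compact sets.*
4. **(Cost)** *For fixed $T$, version H computes $\Phi$ and all $h_m$ in $O(n^2\log^2n)$ arithmetic operations. Version M needs this many operations and at most 495 matrix products per round.*

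The hidden dimension and, by Proposition 4.1, the output dimension are optimal up to constant factors. The cost of version H is within a factor $O(\log^2n)$ of writing down the distance matrix.

The proof, given in Appendix A, compares two counts. Let $R$ be the rank of the distance histograms of the nodes. We show that a pair of clouds of rank at most $R$ has at most $6R+48$ algebraic degrees of freedom. On the other hand, spoiling the weights at every anchor of one head uses at least $R$ degrees of freedom. Since $55R>6R+48$ for $R\geq1$, some anchor in some head keeps generic weights. That anchor suffices to reconstruct the cloud.

## 7 Conclusions and Limitations

**Conclusions.** The completeness and universality of DisGNNs do not require injective message passing. A constant hidden dimension and a constant number of rounds suffice for every $n$, including in matrix-product form. Compared with [4], this saves a factor of order $n$ in both the pair representations and the number of matrix products.

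**Limitations.** The results assume exact real arithmetic and a complete distance graph. Our polynomials have high degree, and we make no claim about numerical conditioning or training. The parameters depend on $n$, and we do not bound the size of the final MLP. The constants 113 and 495 are unlikely to be optimal.

## Appendix A Proofs

**Plan of the proof.** Sections A.1–A.3 find an anchor with generic weights. Sections A.4–A.6 show that its colors eventually carry exact distance information. Sections A.7–A.9 deduce items 1–3 of Theorem 6.1. Item 4 is proved in Appendix B.

### A.1 Algebraic Tools

A *derivation* of $\mathbb R$ is a $\mathbb Q$-linear map $\partial:\mathbb R\to\mathbb R$ with $\partial(ab)=a\,\partial b+b\,\partial a$. Derivations form a real vector space, on which each $a\in\mathbb R$ defines a linear functional $da:\partial\mapsto\partial a$. We use the standard fact [13, Ch. VIII, §5] that, for finite $S\subset\mathbb R$,

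$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(S)=\dim\operatorname{span}\{da:a\in S\}. \tag{5}$$

For a tuple $\xi$ of $N$ real numbers and a subfield $F\subset\mathbb R$, define the *deficiency*

$$\operatorname{def}(\xi/F)=N-\operatorname{trdeg}_F F(\xi).$$

It is zero exactly when $\xi$ is algebraically independent over $F$, and invertible $F$-linear substitutions preserve it.

**Lemma A.1.**

(a) *If $\xi$ is algebraically independent over a subfield $F_0\subset F$, then $\operatorname{def}(\xi/F)\le\operatorname{trdeg}_{F_0}F$.*

(b) $\operatorname{def}(\xi,\xi'/F)=\operatorname{def}(\xi/F)+\operatorname{def}(\xi'/F(\xi))\ge\operatorname{def}(\xi/F)+\operatorname{def}(\xi'/F)$.

(c) *Let $\xi$ be the $n^2$ coefficients of a polynomial $\chi$ of degree less than $n^2$, and let $S\subset F$ have at most $n^2$ elements. If $\sum_{a\in S}\delta(a)\chi(a)=0$ for $r$ linearly independent vectors $\delta\in\mathbb Z^S$, then $\operatorname{def}(\xi/F)\ge r$.*

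*Proof.* Parts (a) and (b) follow from additivity of transcendence degree in towers, and from the fact that enlarging the base field cannot lower the deficiency. In (c), the Vandermonde matrix $(a^e)_{a\in S,\,0\le e<n^2}$ has independent rows. Hence $\xi$ satisfies $r$ independent linear equations over $F$. ∎

Two clouds together have at most $n(n-1)+1\le n^2$ distinct squared distances, so the size condition in (c) will always hold. We identify multisets with their vectors of multiplicities.

### A.2 Degrees of Freedom and Distance Histograms

Let $H_i(a)=\#\{j:D_{ij}=a\}$ and define

$$R(X)=\dim\operatorname{span}\{H_i:x_i\ne0\}.$$

**Lemma A.2.** *The field generated by the entries $D_{ij}$ has transcendence degree at most $3R(X)+24$ over $\mathbb Q$.*

*Proof.* By (1),

$$\|x_i\|^2=\sum_aH_i(a)\Big(\frac an-\frac{\Gamma}{n^2}\Big). \tag{6}$$

Thus the trace of $x_ix_i^\top$ is a linear function of $H_i$. Traceless symmetric $3\times3$ matrices form a space of dimension 5. Therefore the vectors $(H_i,x_ix_i^\top)$ with $x_i\ne0$ span a space of dimension at most $R(X)+5$. Choose a basis among them, indexed by a set $I$.

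For a derivation $\partial$, put $u_i=\partial x_i\in\mathbb R^3$, applying $\partial$ coordinatewise. Impose

$$u_i=0\quad(i\in I),\qquad \sum_jx_ju_j^\top=0. \tag{7}$$

These are at most $3(R(X)+5)+9$ linear conditions on $\partial$. By (5), it suffices to show that they force $\partial D_{ij}=0$ for all $i,j$. Note that $u_i=0$ whenever $x_i=0$.

Apply $\partial$ to (6). The multiplicities $H_i(a)$ are integers, so $\partial\|x_i\|^2$ is a linear function of $H_i$. It vanishes for $i\in I$, hence for all $i$. Consequently

$$\partial D_{ij}=-2\big(\langle u_i,x_j\rangle+\langle x_i,u_j\rangle\big). \tag{8}$$

Square (8) and sum over $j$. The cross term vanishes by (7), leaving

$$\sum_j\langle u_i,x_j\rangle^2=\frac14\sum_aH_i(a)(\partial a)^2-x_i^\top\Big(\sum_ju_ju_j^\top\Big)x_i.$$

For fixed $\partial$, the right side is a linear function of $(H_i,x_ix_i^\top)$. It vanishes for $i\in I$, since the left side does. Hence it vanishes whenever $x_i\neq0$. The left side is a sum of real squares, so $\langle u_i,x_j\rangle=0$ for all $i,j$. Equation (8) now gives $\partial D_{ij}=0$. ∎

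### A.3 Existence of a Reliable Tag

Fix two clouds $X,Y$, named so that $R:=R(X)\ge R(Y)$. If $R=0$, all points of both clouds are at the origin and item 1 is immediate. Assume $R\ge1$.

Let $F_0$ be $\mathbb Q$ in version H, and the field generated by the coefficients of $\chi_1,\dots,\chi_8$ in version M. Let $F$ be generated over $F_0$ by the squared distances within $X$ and within $Y$. All kernel values lie in $F$.

**Lemma A.3.** *There are a head and a node $i$ of $X$ with $x_i\ne0$ such that the values of that head's filters at $g_i$ are algebraically independent over $F$.*

*Proof.* By Lemmas A.1(a) and A.2, the parameters of all heads together have deficiency at most $6R+48<55R$ over $F$. By Lemma A.1(b), some head has deficiency less than $R$. Let $\xi$ be the coefficients of its polynomial $\psi$, and $\xi'$ the coefficients of its filters.

Suppose the nonzero points of $X$ have $\sigma$ distinct tags in this head. Among these points, the differences $H_i-H_j$ with $g_i=g_j$ span a space of dimension at least $R-\sigma$. Each such difference $\delta$ satisfies $\sum_a\delta(a)\psi(a)=0$. Lemma A.1(c) gives

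$$\operatorname{def}(\xi/F)\ge R-\sigma.$$

The field $E=F(\xi)$ contains the tags. Extend the $\sigma$ tags to $n$ distinct elements of $E$. Passing from the coefficients of the filters to their values at these elements is an invertible $E$-linear substitution.

If the filter values at each tag were algebraically dependent over $E$, Lemma A.1(b) would give $\operatorname{def}(\xi'/E)\ge\sigma$. The head would then have deficiency at least $R$, a contradiction. So at some tag the values are independent over $E$, and hence over $F$. ∎

We call this tag $g$ *reliable*. From now on we use only this head, and $\alpha,\eta,\beta_t,\gamma_t,\lambda_t$ denote the filter values at $g$.

### A.4 Information Carried by the Colors

Let $T\ge T_0$. Suppose that $\Phi(X)=\Phi(Y)$, or that $h_m(X)=h_{m'}(Y)$.

The two clouds have at most $2n$ distinct tags. Inverting a Vandermonde matrix in (4) shows that the sum of $(\eta+c^T_{ji})^L$ over the pooled pairs with tag $g$ is the same in both clouds. The number $\eta$ is transcendental over a field containing all these colors. Therefore their power sums of orders $0,\dots,L$ agree. There are at most $L$ colors on each side, so the two multisets of colors agree.

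Choose $i$ as in Lemma A.3. For every pooled pair $(j,i)$ of $X$, there is thus a pooled pair $(j',i')$ of $Y$ with

$$g_{i'}(Y)=g,\qquad c^T_{ji}(X)=c^T_{j'i'}(Y). \tag{9}$$

Fix such pairs, and let $Z$ be the disjoint union of the two node sets. For $p\in Z$, write $c^t(p)$ for its color with respect to the anchor $i$ or $i'$ of its own cloud. Write $\kappa_s(p,k)$ in the same way.

A *$t$-class* is a nonempty fiber of $c^t$ on $Z$. For a class $B$, let $B_p$ be its part in the cloud containing $p$. The *view* of $B$ from $p$ is

$$V_p(B)=\{\!\!\{D_{pk}\mid k\in B_p\}\!\!\}.$$

**Lemma A.4.** *Let $1\le t<T$ and $p,q\in Z$. If $c^{t+1}(p)=c^{t+1}(q)$, then $c^t(p)=c^t(q)$, and for every $t$-class $B$ and every $s$,*

$$\sum_{k\in B_p}\kappa_s(p,k)=\sum_{k\in B_q}\kappa_s(q,k). \tag{10}$$

*Proof.* The numbers $\beta_t,\gamma_t,\lambda_t$ are algebraically independent over a field containing all colors $c^t$ and all kernel values. We may therefore compare coefficients in (3). The terms without $\gamma_t$ give the first claim. The coefficient of $\gamma_t\beta_t^{L-e}\lambda_t^s$ shows that $\sum_kc^t(k)^e\kappa_s(p,k)$ equals the corresponding sum for $q$, for $0\le e\le L$. There are at most $2n\le L+1$ distinct colors, so Vandermonde inversion gives (10). ∎

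Apply the lemma to (9) with $s=0$. It follows that **for $t<T$, every $t$-class has equally many points in $X$ and in $Y$**.

Since $\alpha$ is transcendental over $F$, the color $c^1_{ki}$ determines $(r_i,r_k,D_{ki})$. Hence both clouds have the same multiset of values $r_k$, and the same $\Gamma$. By (1), the anchors have the same nonzero norm, and $c^1(p)$ determines both the norm of $p$ and its inner product with the anchor.

Rotate both anchors onto the positive vertical axis. Then **$c^1(p)$ determines the height of $p$ and its distance $\rho_p$ from the axis**. Write $\varphi_p$ for the azimuth of an off-axis point. For off-axis points $p,k$ in the same cloud,

$$D_{pk}=a-b\cos(\varphi_p-\varphi_k), \tag{11}$$

where $a$ and $b=2\rho_p\rho_k>0$ depend only on $c^1(p)$ and $c^1(k)$.

Call level $t<T$ *exact* if $c^{t+1}(p)=c^{t+1}(q)$ implies $V_p(B)=V_q(B)$ for every $t$-class $B$. If $p$ or $B$ lies on the axis, this implication is automatic: both views repeat the same value the same number of times. So only off-axis points and classes need to be considered.

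### A.5 Proof of Exactness for Version H

**Lemma A.5.** *In version H, every level $1\le t<T$ is exact.*

*Proof.* For off-axis points,

$$\kappa_s(p,k)=\big(\|x_i\|^2\rho_p\rho_k\big)^s\cos\big(s(\varphi_p-\varphi_k)\big).$$

The first factor is the same positive number in every term of (10). The second is the Chebyshev polynomial of degree $s$ in $\cos(\varphi_p-\varphi_k)$. Hence the two multisets of cosines have the same power sums of orders $0,\dots,n$, and are equal. Now apply (11). ∎

### A.6 Proof of Exactness for Version M

Version M has only eight nonconstant kernels, so (10) need not determine a view. We show that after round 3 every class has too few degrees of freedom to cause a collision.

**Lemma A.6.** *In version M, every level $3\le t<T$ is exact.*

*Proof.* Let $S$ be a set of squared distances occurring in the two clouds. Call $\delta\in\mathbb Z^S$ a *collision* if $\sum_a\delta(a)\chi_s(a)=0$ for $s=1,\dots,8$. If there are $r$ linearly independent collisions, Lemma A.1, applied to the eight polynomials, gives

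$$8r\le\operatorname{trdeg}_{\mathbb Q}\mathbb Q(S). \tag{12}$$

By (10), $V_p(B)-V_q(B)$ is a collision whenever $B$ is a $t$-class and $c^{t+1}(p)=c^{t+1}(q)$.

We may assume that there is an off-axis 1-class $A$. Let it have $N$ points in each cloud. For an angle $\varphi$, define the functional

$$\omega(\varphi)=\cos\varphi\;d(\sin\varphi)-\sin\varphi\;d(\cos\varphi).$$

Differentiating $\cos^2\varphi+\sin^2\varphi=1$ gives

$$d(\cos\varphi)=-\sin\varphi\;\omega(\varphi),\qquad d(\sin\varphi)=\cos\varphi\;\omega(\varphi).$$

The addition formulas then show that $\omega$ is additive on $\mathbb R/2\pi\mathbb Z$. For every off-axis $p\in Z$, put

$$v_p=\omega(\varphi_p)-\frac1N\sum_{k\in A_p}\omega(\varphi_k).$$

Equation (11) has two consequences for off-axis points.

(i) $dD_{pk}\in\operatorname{span}\{da,db,v_p-v_k\}$.

(ii) If $c^1(p)=c^1(q)$, $c^1(k)=c^1(l)$ and $D_{pk}=D_{ql}$, then $v_p-v_k=\pm(v_q-v_l)$.

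For an off-axis class $B$, write $\nu(B)=\dim\operatorname{span}\{v_p:p\in B\}$.

**Step 1. If $B$ is an off-axis $t$-class with $\nu(B)\le3$, then off-axis points $p,q$ with $c^{t+1}(p)=c^{t+1}(q)$ have the same view of $B$.**

By (i), the differentials of the entries of both views lie in the span of $da,db,v_p,v_q$ and the $v_k$ with $k\in B$. By (5), these entries have transcendence degree at most 7. By (12), the collision $V_p(B)-V_q(B)$ is zero.

**Step 2. Some 2-class $C\subset A$ has $\nu(C)\le2$.**

Suppose not. Put $U=\operatorname{span}\{v_p:p\in A\}$ and $u=\dim U$. Then $u\ge3$, and each $p\in A$ has a *partner* $q$ in its 2-class with $v_q\ne\pm v_p$.

Start with $W=0$. While $W\ne U$, choose $p\in A$ with $v_p\notin W$ and a partner $q$. Record $v_p^2-v_q^2\in\operatorname{Sym}^2U$, and enlarge $W$ by $v_p$ and $v_q$. This takes at least $\lceil u/2\rceil$ steps.

The recorded forms are linearly independent. Indeed, at each step all earlier forms lie in $\operatorname{Sym}^2W$. The new form is the product of the nonzero linear forms $v_p-v_q$ and $v_p+v_q$. If it lay in $\operatorname{Sym}^2W$, both factors would lie in $W$, as one sees by comparing degrees in variables complementary to $W$. This would give $v_p\in W$.

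Let $S$ be the set of values $D_{pk}$ with $p\in A$ and $k\in A_p$. By (ii), there is a well-defined linear map $\Lambda:\mathbb R^S\to\operatorname{Sym}^2U$ sending the basis vector of the value $D_{pk}$ to $(v_p-v_k)^2$. Since $\sum_{k\in A_p}v_k=0$,

$$\Lambda(V_p(A))=Nv_p^2+\sum_{k\in A_p}v_k^2.$$

The last sum depends only on the cloud containing $p$. Modulo one fixed quadratic form, $\Lambda$ therefore sends the collision $V_p(A)-V_q(A)$ to $N(v_p^2-v_q^2)$. So there are at least $\lceil u/2\rceil-1$ independent collisions.

By (i) and (5), $S$ has transcendence degree at most $u+2$. Thus (12) gives

$$8\big(\lceil u/2\rceil-1\big)\le u+2,$$

which is false for every $u\ge3$. This proves Step 2.

**Step 3. Every off-axis 3-class $B$ has $\nu(B)\le3$.**

The class $C$ meets both clouds, since it has equally many points in each. Fix $p\in B$. By Step 1, every $q\in B$ has the same nonempty view of $C$ as $p$. By (ii), $v_q$ lies in the span of $v_p$ and the $v_k$ with $k\in C$. This span has dimension at most 3.

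For $t\ge3$, every $t$-class is contained in a 3-class. Steps 3 and 1 therefore show that level $t$ is exact. ∎

### A.7 Proof of Completeness

In both versions, levels $T_0-2$ and $T_0-1$ are exact. The next lemma is the reflection argument of Delle Rose et al. [2], adapted to our colors.

**Lemma A.7.** *Let $p\in X$ and $q\in Y$ be off-axis points with $c^{T_0}(p)=c^{T_0}(q)$. Then an orthogonal map fixing the axis pointwise takes $X$ to $Y$ and $p$ to $q$.*

*Proof.* Rotate the clouds about the axis so that $\varphi_p=\varphi_q=0$, and take azimuths in $(-\pi,\pi]$. The points on the axis already coincide as multisets.

For an off-axis 1-class $A$, let $\delta_A(\varphi)$ be the number of its points in $X$ with azimuth $\varphi$, minus the corresponding number in $Y$. Regard $\delta_A$ as a $2\pi$-periodic function on $\mathbb R$. We must arrange that every $\delta_A$ vanishes.

Suppose an off-axis point of $X$ and an off-axis point of $Y$ have the same color $c^{T_0-1}$ and the same azimuth $\varphi_0$. Level $T_0-2$ is exact and $A$ is a union of $(T_0-2)$-classes, so the two points have the same view of $A$. By (11),

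$$\delta_A(\varphi)+\delta_A(2\varphi_0-\varphi)=0\qquad\text{for all }\varphi. \tag{13}$$

In particular, (13) holds for $\varphi_0=0$.

Exactness of level $T_0-1$, applied to $p$ and $q$, gives a bijection between the off-axis points of $X$ and $Y$ that preserves $c^{T_0-1}$ and $|\varphi|$. If all azimuths are $0$ or $\pi$, the clouds coincide.

Otherwise, let $\varepsilon\in(0,\pi)$ be the least positive value of $|\varphi|$, which is the same in both clouds. Choose two matched points attaining it. Reflect either cloud in the vertical plane of azimuth 0, if necessary, so that both points have azimuth $\varepsilon$. These reflections fix $p$ and $q$.

Now (13) holds for both $\varphi_0=0$ and $\varphi_0=\varepsilon$. So $\delta_A$ is odd and has period $2\varepsilon$. It vanishes at $0$ and $\varepsilon$ by (13), and on $(0,\varepsilon)$ because neither cloud has a point there. Hence it vanishes on $[-\varepsilon,\varepsilon]$, and therefore everywhere. ∎

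*Proof of item 1.* The "if" directions follow from the invariance of the construction. For the converses, if $X$ has no point off the axis through $x_i$, the equal sizes of the 1-classes already give a congruence taking $j$ to $j'$ in (9). So assume that off-axis points exist.

Suppose $\Phi(X)=\Phi(Y)$. All pairs are pooled, so we may choose $j$ off the axis in (9). Lemma A.7 gives a congruence.

Suppose $h_m(X)=h_{m'}(Y)$ and $T\ge T_0+1$. Then (9) holds with $j=m$ and $j'=m'$. If $m$ is off the axis, apply Lemma A.7 directly. Otherwise, take any off-axis $T_0$-class. It meets both clouds because $T_0<T$, so Lemma A.7 gives a congruence fixing the axis pointwise. Nodes $m$ and $m'$ lie on the axis at the same height, so they can be matched by this congruence. ∎

### A.8 Proof of Universality for Scalars

We use the standard factorization argument of [3, 8]. Let $\mathcal K$ be a compact metric space, let $h:\mathcal K\to\mathbb R^N$ be continuous, and let $f:\mathcal K\to\mathbb R$ be continuous and constant on the fibers of $h$. The map $\mathcal K\to h(\mathcal K)$ is a quotient map, so $f=\tilde f\circ h$ with $\tilde f$ continuous. Extend $\tilde f$ by Tietze's theorem and approximate it uniformly on $h(\mathcal K)$ by an MLP. Taking $h=\Phi$ and using item 1 proves item 2. ∎

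### A.9 Proof of Universality for Vectors

We follow the reduction to scalar coefficients of Villar et al. [14]. By translation invariance, it suffices to work on a closed ball $\mathcal K$ about the origin in the space of centered clouds.

Approximate the target on $\mathcal K$ by a polynomial map. Averaging over $O(3)\times S_n$ gives an $O(3)$-equivariant, permutation-invariant polynomial map $P$ with no larger error. By the first fundamental theorem for $O(3)$, every equivariant polynomial map has the form

$$P(X)=\sum_mP_m(X)\,x_m,$$

where the $P_m$ are polynomials in the Gram entries. Let permutations act by $(\pi X)_{\pi(m)}=x_m$, and put

$$\bar P_m(X)=\frac1{n!}\sum_{\pi\in S_n}P_{\pi(m)}(\pi X).$$

Then $P(X)=\sum_m\bar P_m(X)x_m$. Moreover, $\bar P_m(X)$ depends only on the congruence class of $X$ with node $m$ marked. By item 1, it is constant on the fibers of $(X,m)\mapsto h_m(X)$.

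Section A.8, applied to $\mathcal K\times[n]$, gives a single MLP such that $\mathrm{MLP}(h_m(X))$ approximates $\bar P_m(X)$ uniformly. The vectors $x_m$ are bounded on $\mathcal K$, so item 3 follows. ∎

## Appendix B Complexity Analysis

We count exact arithmetic operations, comparisons and square roots at unit cost. The following two tasks take $O(N\log^2N)$ operations over $\mathbb C$ [15, Ch. 8–10].

- **Multipoint evaluation:** evaluate a polynomial of degree $O(N)$ at $N$ points.
- **Weighted power sums:** compute $\sum_{k=1}^Nw_kz_k^s$ for $0\le s\le2N$. These are the Taylor coefficients of $\sum_kw_k/(1-z_ky)$. They are obtained by adding the fractions along a balanced binary tree and performing one power series division.

**Shared computations.** Evaluating $\psi$ or $\chi_s$ on all $n^2$ entries of $D$ costs $O(n^2\log^2n)$. Evaluating the filters at the $n$ tags costs $O(n^2)$. Each $L$-th power costs $O(\log n)$ by repeated squaring. For each node and head, (4) is one weighted power sum computation of size $n$.

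**Version M.** The rest of (3) consists of nine matrix products per head and $O(n^2)$ further operations.

**Version H.** Recover coordinates from $G$ by pivoted Cholesky factorization. This costs $O(n^2)$ because $G$ has rank at most three. The choice of coordinates does not affect the output, which is a polynomial in $D$.

For one anchor and one head, compute the $\zeta_k$ in $O(n)$ operations and put $w_k=(\beta_t(g_i)+c^t_{ki})^L$. Compute the weighted power sums $\mu_s=\sum_kw_k\bar\zeta_k^{\,s}$. The double sum in (3) equals

$$\operatorname{Re}\sum_{s=0}^n\lambda_t(g_i)^s\mu_s\,\zeta_j^s,$$

so one multipoint evaluation gives it for all $j$. Each anchor costs $O(n\log^2n)$, and each round costs $O(n^2\log^2n)$. This proves item 4 and completes the proof of Theorem 6.1. ∎
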